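# Gaussian ADVI Surrogates for the WBIC Can Select the Wrong Markov Equivalence Class

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Ng and Zhang proved that minimizing the exact WBIC over linear Gaussian acyclic directed mixed graphs (ADMGs) recovers the algebraic equivalence class for prior-almost every generating parameter. Their algorithm uses a Gaussian variational surrogate, whose expansion and score separation they leave open. We settle both questions for globally optimized variational fits in their coordinates, with Gaussian priors and any semialgebraic covariance pattern that includes isotropic covariances. At every distribution that a graph realizes, singular or not, the mean-field surrogate has the same leading penalty as a rescaled BIC. Full covariance can lower this penalty, but does not restore consistency. For each $m\ge5$ we construct an ADMG on $98m+7$ vertices and an open set of parameters on which, almost everywhere, every such surrogate minimized over all ADMGs selects the wrong Markov equivalence class with probability tending to one. The margin grows linearly in $m$. In contrast, all these surrogates are consistent for almost every parameter of a generically finite-to-one generating graph.

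## 1 INTRODUCTION

Linear models with correlated errors can have redundant parameters. Counting parameters, as the BIC does, then overstates their complexity. The WBIC (Watanabe, 2013) corrects this by averaging the loss under a tempered posterior. Zhou et al. (2026, Theorem 4) show that, with compact analytic priors, its minimizer over a finite family of ADMGs eventually lies in the generating graph's algebraic equivalence class (AEC). This holds in probability, for almost every generating parameter.

The exact WBIC is too expensive for graph search. Zhou et al. therefore replace the tempered posterior by a mean-field Gaussian, fitted by ADVI (Kucukelbir et al., 2017), and report the Markov equivalence class of the selected graph. They name the expansion and score separation of this surrogate as open problems. One might expect their theorem to transfer, at least for this coarser target, or at least once the Gaussian is given a full covariance matrix.

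We show that it does not transfer even with both concessions. For the Gaussian families defined below, our contributions are as follows. (1) We derive the expansion of the surrogate, and show that its mean-field coefficient is half the nominal parameter count at every realized distribution. (2) We prove almost-everywhere score separation for generically finite-to-one generating graphs. (3) We construct generating graphs with an open set of parameters on which one Markov-inequivalent graph almost always beats the entire correct class, by a coefficient linear in the number of variables. Related work and all proofs are in the appendices.

### 1.1 Preliminaries

An ADMG $\mathcal G$ has $p$ vertices, directed edges $D$ and bidirected edges $B$. Bows are allowed. Its model is $X=\Lambda X+U$ with $U\sim\mathcal N(0,\Omega)$, where $\lambda_{vu}$ is the coefficient of $u\to v$. The parameter space $\Theta_{\mathcal G}$ has dimension $k_{\mathcal G}=p+|D|+|B|$, and
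$$\phi_{\mathcal G}(\Lambda,\Omega)=A\Omega A^\top,\qquad A=(I-\Lambda)^{-1}.$$
The graph *realizes* the matrices in the image of $\phi_{\mathcal G}$. The Zariski closure of this image is the irreducible variety $V_{\mathcal G}$. The graph is generically finite-to-one if $\dim V_{\mathcal G}=k_{\mathcal G}$. Graphs with the same variety form an AEC. They entail the same conditional independences, and so are Markov equivalent.

The data are $n$ independent draws from $\mathcal N(0,S)$ with $S\succ0$. We write $L_n$ for the average negative log-likelihood and $L_n(S)$ for its value at the truth.

We use the coordinates $\zeta\in\mathbb R^{k_{\mathcal G}}$ of Zhou et al. (Eq. 6). With $\Omega=LL^\top$ the Cholesky factorization, they consist of the directed coefficients, the entries of $L$ on bidirected edges, and the numbers $\log L_{vv}$. The prior $\pi$ on $\zeta$ is a fixed nondegenerate Gaussian.

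A *Gaussian family* consists of the laws $q_\psi=\mathcal N(\mu,\Gamma)$, $\psi=(\mu,\Gamma)$, where $\mu$ is arbitrary and $\Gamma$ ranges over a semialgebraic set of positive definite matrices containing all positive multiples of $I$. Mean-field, block-diagonal, low-rank-plus-diagonal and full-covariance families all qualify. The family may depend on the graph.

Fix $c>0$ and let $\beta=c/\log n$. Write $\kappa(\psi)=\mathrm{KL}(q_\psi\|\pi)$. Let $\psi_n$ minimize the negative tempered ELBO, $n\beta\,\mathbb E_\psi L_n+\kappa(\psi)$, to within $o_p(1)$. The surrogate score is
$$W_n(\mathcal G)=\mathbb E_{\psi_n}[nL_n].$$
For the mean-field family, this is Eqs. (7)–(8) of Zhou et al. with exact expectations.

## 2 THE VARIATIONAL SCORE IN SINGULAR MODELS

**Example 1.** The running example of Zhou et al. compares a bow graph with 13 parameters to a subgraph with 12 parameters and the same model. At $n=1000$ the BIC gap is $3.45$, while their Table 1 reports a mean-field gap of $0.81\pm0.57$. This appears to show that the surrogate detects most of the redundancy. ■

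To see what the surrogate measures, let $K(\zeta)$ be the KL divergence from the truth to the model at $\zeta$. Define
$$\Phi(\psi)=\mathbb E_\psi K,\qquad \kappa_*(u)=\inf\{\kappa(\psi):\Phi(\psi)\le u\},\qquad \nu_{\mathcal G}(S)=\lim_{u\downarrow0}\frac{\kappa_*(u)}{\log(1/u)}.$$

**Theorem 1 (Variational expansion).** *For every ADMG, every $S\succ0$ and every Gaussian family, $\nu_{\mathcal G}(S)$ exists in $(0,\infty]$, and*
$$\beta\,\{W_n(\mathcal G)-nL_n(S)\}\longrightarrow\nu_{\mathcal G}(S)\quad\text{in probability}.$$
*If $\mathcal G$ does not realize $S$, then $\nu_{\mathcal G}(S)=\infty$. If it does, then $\nu_{\mathcal G}(S)\le k_{\mathcal G}/2$, with equality for the mean-field family.*

At a realized distribution, the leading mean-field penalty is therefore the BIC penalty divided by $c$, whatever the singularity.

**Example 2 (Example 1, continued).** Zhou et al. use $c=4$ in practice (their footnote 1). The leading gap in Theorem 1 is then $\frac18\log1000\approx0.86$, close to the reported $0.81$. The temperature alone accounts for a reduction of this size.

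Full covariance does remove the redundant parameter. Their curve of equivalent parameters changes only the coefficient of $1\to2$ and the entry $L_{21}$, both linearly. It is thus a line $\zeta_0+\mathbb Rv$. The law $\mathcal N(\zeta_0,vv^\top+uI)$ has $\Phi=O(u)$ and $\kappa=6\log(1/u)+O(1)$, so $\nu\le6$. ■

### 2.1 From the Expansion to Score Separation

**Proposition 2.** *Let $\mathcal G^*$ be generically finite-to-one. For almost every $\theta^*\in\Theta_{\mathcal G^*}$, with $S=\phi_{\mathcal G^*}(\theta^*)$, and for any Gaussian families, every $\mathcal H\notin\mathrm{AEC}(\mathcal G^*)$ has $\nu_{\mathcal H}(S)>\nu_{\mathcal G^*}(S)$. Hence a minimizer of $W_n$ over any family containing $\mathcal G^*$ lies in $\mathrm{AEC}(\mathcal G^*)$ with probability tending to one.*

This covers all bow-free generating graphs (Brito and Pearl, 2002). The exact WBIC is consistent without the finite-to-one hypothesis, and Example 2 suggests that full covariance might be too. The next section rules this out.

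## 3 A LOWER BOUND FOR GAUSSIAN FAMILIES

**Theorem 3.** *For each $m\ge1$ there are ADMGs $\mathcal G^*$ and $\mathcal H_0$ on $98m+7$ vertices and a nonempty open set $O\subset\Theta_{\mathcal G^*}$ with the following property. Put $d=\dim V_{\mathcal G^*}$. For almost every $\theta^*\in O$, with $S=\phi_{\mathcal G^*}(\theta^*)$, and for any Gaussian families:*

*(i) $\nu_{\mathcal H_0}(S)\le\frac d2+\frac12$;*

*(ii) $\nu_{\mathcal H}(S)\ge\frac d2+\frac m8$ for every ADMG $\mathcal H$ that entails all conditional independences of $\mathcal G^*$.*

*Consequently, for $m\ge5$ and every $c>0$, with probability tending to one no minimizer of $W_n$ over all ADMGs is Markov equivalent to $\mathcal G^*$.*

The set $O$ can be taken to be a small ball. With compact analytic priors whose support for $\mathcal G^*$ contains this ball, the exact WBIC recovers the AEC on the same data, by Zhou et al.'s theorem. Disjoint copies make the surrogate's failure typical.

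**Corollary 4.** *Take $\ell$ disjoint copies of $\mathcal G^*$ with $m=5$. Draw their parameters independently from a law $\Pi$ with positive density. Use priors $\mathcal N(0,I)$, and score all graphs by mean-field ADVI or all by full-covariance ADVI. The limit superior of the probability of selecting the correct Markov equivalence class is at most $(1-\Pi(O))^\ell$.*

### 3.1 The Construction

The graph $\mathcal G^*$ has three shared vertices $z,o,r$, with $o\to r$. It also has $m$ identical modules, each made of a core and probes, and a set of tags.

**Cores.** A core has the 19 vertices $x_0,\dots,x_3$, $y_0,\dots,y_3$, $h_0,h_1,h_2$, $w_1,\dots,w_8$. Its 22 *core edges* are
$$r\to x_0,y_0;\qquad x_0\to x_1,x_2,x_3;\qquad y_0\to y_1,y_2,y_3;\qquad x_0,y_0\to h_0,h_1,h_2;$$
$$h_0\to w_1,w_2,w_3,w_6;\qquad h_1\to w_4,w_7;\qquad h_2\to w_5,w_8.$$

**Tests and probes.** Each module has 13 *tests*, indexed by core vertices $s$. The table gives a nominal weight vector $a_s$ for each test. Its support is denoted $J_s$.

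| $s$ | nominal $\sum_j a_{s,j}U_j$ |
|---|---|
| $x_0,\ y_0,\ h_0$ | $U_s$ |
| $h_1$ | $U_{h_1}-U_{y_1}$ |
| $h_2$ | $U_{h_2}-U_{x_3}-U_{y_2}$ |
| $w_i$, $i=1,2,3$ | $U_{w_i}+U_{h_0}-U_{x_i}-U_{y_i}$ |
| $w_4$ | $U_{w_4}+U_{h_1}-U_{x_1}-2U_{y_1}-U_{y_3}$ |
| $w_5$ | $U_{w_5}+U_{h_2}-U_{x_2}-2U_{y_2}+2U_{y_3}$ |
| $w_6$ | $U_{w_6}+U_{w_1}+U_{w_2}+U_{w_3}$ |
| $w_7$ | $U_{w_7}+U_{w_4}$ |
| $w_8$ | $U_{w_8}+U_{w_5}$ |

Let $C_s=J_s\cup\mathrm{pa}(J_s)$ and $\bar J_s=C_s\setminus J_s$. For each test add new *probe* vertices $R_s=P_s\sqcup Q_s$, with $|P_s|=|J_s|-1$ and $|Q_s|=|\bar J_s|+1$, and all directed edges from $P_s$ to $Q_s$. In one module, $\sum|J_s|=38$ and $\sum|\bar J_s|=21$, so there are 59 probes.

Call the vertices introduced so far *inner*. Join all pairs of inner vertices by bidirected edges, except $\{z,r\}$, $\{o,r\}$ and the pairs in $J_s\times Q_s$ for each test.

**Tags.** Add the following $20m+4$ vertices, and join all pairs of them by bidirected edges:

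- a tag $t_\varnothing$ with no inner neighbor;
- for each shared or core vertex $v$, a tag joined by bidirected edges to $v$ and all its descendants;
- for each module, a tag joined by bidirected edges to all its probes.

**The competitor.** The graph $\mathcal H_0$ has the same vertices and tag edges. For each test choose $q_s\in Q_s$. The only directed edges go from $R_s\setminus\{q_s\}$ to $q_s$. All inner pairs are joined by bidirected edges, except those in $C_s\times\{q_s\}$.

The idea is as follows. Each test imposes $\det\Sigma[C_s,R_s]=0$, and $\mathcal G^*$ also entails $X_z\perp X_r\mid X_o$. The graph $\mathcal H_0$ gives up this one independence and imposes all the minors without redundancy. A graph that keeps the independences has two options in each module. It can drop a minor, at a cost of at least $\frac12$ in $\nu$. Or it can keep the minors, which forces three coefficients onto a small ellipsoid. An ellipsoid contains no line segment, so a Gaussian that stays within $\varepsilon$ of it has width of order at most $\sqrt\varepsilon$. This costs $\frac14$ for each redundant direction.

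## 4 CONCLUSION

For the Gaussian families considered here, Zhou et al.'s consistency theorem transfers to generically finite-to-one generating graphs. It fails in general, even for Markov equivalence and with full covariance. The results concern the globally optimized score and do not analyze the Gumbel-Softmax search or Monte Carlo error. They do not cover non-Gaussian families or nonlinear changes of the directed coordinates. We have not tried to minimize the size of the example, which has 497 vertices at $m=5$.

## A RELATED WORK

**Variational model selection.** Zhang and Yang (2023) relate the mean-field ELBO to the BIC in regular models. Variational analogues of the learning coefficient go back at least to Watanabe and Watanabe (2006). Bhattacharya et al. (2020) show that mean-field inference recovers the exact learning coefficient for models in normal form. Theorem 1 shows that Gaussian mean-field inference in the ADMG coordinates recovers none of the singular correction.

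**Sparsity and identification.** Asiaee et al. (2026) prove that sparsest representations generically recover the AEC of a finite-to-one generating graph. Given Theorem 1, the mean-field case of Proposition 2 is their result. The mean-field case of Theorem 3 shows that their hypothesis cannot simply be removed. Khorasani et al. (2026) show that a penalty counting edges and latent variables can misorder nested models, in a class with cycles and explicit latent variables.

**Real fibers.** We use the fiber equations of Foygel et al. (2012). The vanishing minors in our construction are instances of trek separation (Sullivant et al., 2010). Van Ommen and Mooij (2017) observed that nonidentifiable ADMGs can impose inequalities, and Dörfler et al. (2024) encode real polynomial systems in fibers over specially chosen covariances. Fact (F3) below adapts Lemma 12 of Zhou et al.

**Positioning.** Results about edge counts do not determine the full-covariance score, as Example 2 shows. Theorem 3 bounds this score through the curvature of the fibers, at generic covariances and for every graph in the correct Markov class.

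## B PROOFS OF THEOREM 1 AND PROPOSITION 2

### B.1 Standard facts

**(F1)** If $g$ is a nonzero polynomial of degree at most $j$ and $Z$ has a log-concave density, then $\Pr\{|g(Z)|\le\delta(\mathbb Eg(Z)^2)^{1/2}\}\le Cj\delta^{1/j}$ (Carbery and Wright, 2001).

**(F2)** A polynomial that is positive on all of Euclidean space is at least $C^{-1}(1+\|x\|)^{-C}$ for some $C$. This is Proposition 2.6.2 of Bochnak et al. (1998), applied to the reciprocal.

**(F3)** If the entries of $\Sigma_0$ have transcendence degree at least $j$ over $\mathbb Q$, then $\operatorname{rank}D\phi_{\mathcal H}(\theta)\ge j$ whenever $\phi_{\mathcal H}(\theta)$ is close enough to $\Sigma_0$. Indeed, by stratification, the closure of the image of $\{\operatorname{rank}<j\}$ is a semialgebraic set over $\mathbb Q$ of dimension below $j$. It therefore misses $\Sigma_0$.

**(F4)** A real function definable in $(\mathbb R,+,\cdot,\exp)$ is eventually $C^1$, and its derivative has a limit in $[-\infty,\infty]$ at infinity (Wilkie, 1996; van den Dries, 1998).

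### B.2 Gaussians near a fiber

Fix $\mathcal G$ and $S$, and put $b=p+|B|$. Let $f(\Lambda)$ list the off-diagonal entries of $(I-\Lambda)S(I-\Lambda)^\top$ at the pairs outside $B$. Its components have degree at most two. Its zeros correspond to the parameters $\theta$ realizing $S$. At such a zero, $\ker D\phi_{\mathcal G}(\theta)$ projects isomorphically onto $\ker Df(\Lambda)$, so
$$\operatorname{rank}Df(\Lambda)=\operatorname{rank}D\phi_{\mathcal G}(\theta)-b.\tag{1}$$

Fix $M>0$. Call $\psi$ *$\varepsilon$-feasible* if $\Phi(\psi)\le\varepsilon^2$ and $\kappa(\psi)\le M\log(1/\varepsilon)$. Write $x\lesssim y$ if $x\le Cy\log^C(1/\varepsilon)$ for all small $\varepsilon$, uniformly over feasible $\psi$. Since $\kappa\ge-\frac12\log\det\Gamma-C$, we have the following criterion:
$$\text{if }(\det\Gamma)^{1/2}\lesssim\varepsilon^\gamma\text{ for each fixed }M,\quad\text{then }2\nu\ge\gamma.\tag{2}$$
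Until $\nu$ is shown to exist, read it as a lower limit.

**Lemma 5.** *Let $\psi$ be $\varepsilon$-feasible, with $\Lambda$-marginal $\mathcal N(\mu_\Lambda,\Gamma_\Lambda)$.*

*(i) $\|\mu\|+\|\Gamma\|\lesssim1$. On an event $\mathcal E$ of $q_\psi$-probability at least $0.9$, we have $\|\Lambda\|\lesssim1$ and $\|\Sigma(\zeta)-S\|\lesssim\varepsilon$.*

*(ii) $(\det\Gamma)^{1/2}\lesssim\varepsilon^b(\det\Gamma_\Lambda)^{1/2}$.*

*(iii) If $g(\Lambda)$ has degree at most two and $|g|\lesssim\varepsilon$ on $\mathcal E$, then*
$$|g(\mu_\Lambda)|+\|\Gamma_\Lambda^{1/2}\nabla g(\mu_\Lambda)\|+\|\Gamma_\Lambda^{1/2}\nabla^2g\,\Gamma_\Lambda^{1/2}\|\lesssim\varepsilon.$$
*This applies to every component of $f$.*

*Proof.* The formula for the Gaussian KL divergence gives $\|\mu\|^2+\operatorname{tr}\Gamma\le C(1+\kappa)$. Also, $\|\Sigma-S\|\le C\sqrt K$ when $K$ is small. Markov's inequality now gives (i).

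For (ii), choose a value of $\Lambda$ given which $\mathcal E$ has probability at least $0.9$. On $\mathcal E$, the matrix $\Omega$ lies within distance $\lesssim\varepsilon$ of $(I-\Lambda)S(I-\Lambda)^\top$. This matrix and its inverse have norm $\lesssim1$, since $A$ is polynomial in $\Lambda$. The Cholesky coordinates therefore have derivatives $\lesssim1$ nearby. Thus the conditional Gaussian law of the other $b$ coordinates puts mass $0.9$ on a ball of radius $\lesssim\varepsilon$. Its covariance has determinant $\lesssim\varepsilon^{2b}$, and the Schur complement formula gives (ii).

For (iii), (F1) gives $\mathbb Eg^2\lesssim\varepsilon^2$. The bounds follow from
$$\operatorname{Var}g=\|\Gamma_\Lambda^{1/2}\nabla g(\mu_\Lambda)\|^2+\tfrac12\|\Gamma_\Lambda^{1/2}\nabla^2g\,\Gamma_\Lambda^{1/2}\|_F^2,\qquad \mathbb Eg=g(\mu_\Lambda)+\tfrac12\operatorname{tr}(\Gamma_\Lambda\nabla^2g).$$
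Finally, the components of $f$ are entries of $(I-\Lambda)(S-\Sigma)(I-\Lambda)^\top$. ∎

### B.3 Proof of Theorem 1

We establish the limit, then its bounds, then the expansion.

*Existence.* The function $K$ is a polynomial in $\zeta$ and the $L_{vv}^{\pm1}$. Its Gaussian expectation is a finite sum of polynomials times exponentials of polynomials in $(\mu,\Gamma)$. Hence $\Phi$, $\kappa$ and $\kappa_*$ are definable. If $\kappa_*(u)=\infty$ for small $u$, then $\nu=\infty$. Otherwise (F4) shows that $\nu$ exists and
$$\frac{d}{dx}\,\kappa_*(\exp(-x))\longrightarrow\nu\qquad(x\to\infty).\tag{3}$$
Lemma 5(ii) and (2) give $\nu\ge b/2>0$.

*Bounds.* If $S$ is not realized, $f$ has no zero. Then (F2) gives $\|f(\mu_\Lambda)\|\gtrsim1$, contradicting Lemma 5(iii). So for each $M$ no feasible $\psi$ exists when $\varepsilon$ is small, and $\nu=\infty$. If $\zeta_0$ realizes $S$, the laws $\mathcal N(\zeta_0,uI)$ show that $\nu\le k_{\mathcal G}/2$.

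For a feasible mean-field law, draw $\zeta$ and resample one directed coefficient to obtain $\tilde\zeta$. Both lie in $\mathcal E$ with probability at least $0.8$. Let $T,\tilde T$ be the Cholesky factors of $\Sigma(\zeta),\Sigma(\tilde\zeta)$ in a topological order. Then $(I-\Lambda)T=(I-\tilde\Lambda)\tilde T$, since both are the Cholesky factor of the same $\Omega$ in that order. On this event,
$$\|\tilde\Lambda-\Lambda\|=\|(I-\Lambda)(\tilde T-T)\tilde T^{-1}\|\lesssim\varepsilon.$$
Every directed coefficient therefore has standard deviation $\lesssim\varepsilon$. Lemma 5(ii) and (2) give $2\nu\ge b+|D|=k_{\mathcal G}$.

*Expansion.* Put $N=n\beta$ and let $S_n$ be the sample covariance. Then
$$L_n(\zeta)-L_n(S)=K(\zeta)+\tfrac12\operatorname{tr}\{(\Sigma^{-1}-S^{-1})(S_n-S)\}.$$
Writing $K$ in terms of the eigenvalues of $S^{1/2}\Sigma^{-1}S^{1/2}$ gives $\|\Sigma^{-1}-S^{-1}\|\le C(\sqrt K+K)$. Since $\sqrt N\|S_n-S\|=o_p(1)$, there are $\delta_n=o_p(1)$ such that, for all $\psi$,
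$$\big|N\{\mathbb E_\psi L_n-L_n(S)\}-N\Phi(\psi)\big|\le\delta_n\{1+N\Phi(\psi)\}.$$
It suffices to show that $u_n=N\Phi(\psi_n)\to\nu$. This is immediate if $\inf\Phi>0$. Otherwise, for each fixed $u>0$, near-optimality gives
$$(1-\delta_n)u_n+\kappa_*(u_n/N)-\kappa_*(u/N)\le u+o_p(1).\tag{4}$$

Suppose $\nu=\infty$. On the event $u_n\le u/2$, the left side of (4) diverges by (3). As $u$ is arbitrary, $u_n\to\infty$.

Suppose $\nu<\infty$. Then (4) gives $u_n=O_p(\log N)$, so $u_n/N\to0$. Take $u=\nu$ and apply the mean value theorem with (3). We obtain
$$(1-\delta_n)u_n-(\nu+o_p(1))\log(u_n/\nu)\le\nu+o_p(1).$$
The function $u-\nu\log(u/\nu)$ diverges at $0$ and at $\infty$, and it attains its minimum $\nu$ only at $u=\nu$. Hence $u_n\to\nu$. ∎

### B.4 Averaging over the truth

**Lemma 6.** *Let $O'\subset\Theta_{\mathcal G^*}$ be compact, with $\operatorname{rank}D\phi_{\mathcal G^*}\ge d$ on $O'$. Suppose that, for small $\varepsilon$ and all $T\ge1$,*
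$$\operatorname{vol}\{\theta\in\Theta_{\mathcal H}:\|\theta\|_\infty\le T,\ \operatorname{dist}(\phi_{\mathcal H}(\theta),\phi_{\mathcal G^*}(O'))\le\varepsilon\}\le CT^C\varepsilon^\gamma.\tag{5}$$
*Then $2\nu_{\mathcal H}(\phi_{\mathcal G^*}(\theta^*))\ge d+\gamma$ for almost every $\theta^*\in O'$ and every Gaussian family.*

*Proof.* Locally, $d$ entries of $\phi_{\mathcal G^*}$ form part of a coordinate system. So the preimage in $O'$ of any $\varepsilon$-ball has volume $O(\varepsilon^d)$. Let $v(\theta^*,\varepsilon,T)$ be the volume of
$$\{\theta\in\Theta_{\mathcal H}:\|\theta\|_\infty\le T,\ \|\phi_{\mathcal H}(\theta)-\phi_{\mathcal G^*}(\theta^*)\|\le\varepsilon\}.$$
Fubini's theorem gives $\int_{O'}v\,d\theta^*=O(T^C\varepsilon^{d+\gamma})$. Apply Markov's inequality and Borel–Cantelli over dyadic $\varepsilon$ and $T$. For almost every $\theta^*$,
$$v=O\big(T^{C+1}\varepsilon^{d+\gamma}\log^2(1/\varepsilon)\big).$$
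The event $\mathcal E$ therefore has $\theta$-volume $\lesssim\varepsilon^{d+\gamma}$. The same holds for its $\zeta$-volume, because the Cholesky coordinates have derivatives $\lesssim1$ there. The density of $q_\psi$ is at most $(\det\Gamma)^{-1/2}$, and $q_\psi(\mathcal E)\ge0.9$. Now apply (2). ∎

*Proof of Proposition 2.* Let $d=\dim V_{\mathcal G^*}=k_{\mathcal G^*}$, so that $\nu_{\mathcal G^*}\le d/2$. If $V_{\mathcal H}\subsetneq V_{\mathcal G^*}$, then $\mathcal H$ fails to realize $S$ for almost every $\theta^*$, and $\nu_{\mathcal H}=\infty$.

For any other $\mathcal H$ outside the AEC, some polynomial $g$ vanishes on $V_{\mathcal G^*}$ while $g\circ\phi_{\mathcal H}\not\equiv0$. On the set in (5), $|g\circ\phi_{\mathcal H}|=O(\varepsilon)$. Fact (F1), applied to the uniform law on $[-T,T]^{k_{\mathcal H}}$, gives (5) with some $\gamma>0$. Apply Lemma 6 to countably many compact sets covering the full-measure set where the rank is $d$. Theorem 1 then gives the statement about minimizers. ∎

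## C GEOMETRY OF THE EXAMPLE

### C.1 One module

For core coefficients $\lambda$ and weights $a_s\in\mathbb R^{J_s}$ with $a_{s,s}=1$, define $\tau_s(a,\lambda)\in\mathbb R^{C_s}$ by
$$\tau_s^\top X=\sum_{j\in J_s}a_{s,j}\Big(X_j-\sum_u\lambda_{ju}X_u\Big).$$
Then $\tau_{s,s}=1$. The *nominal point* has the tabulated weights and all core coefficients equal to 1.

For another vector $\lambda'$ of core coefficients, let $F_v\in\mathbb R^2$ be the total effects of $x_0$ and $y_0$ on $v$. Put $\alpha_i=\lambda'_{x_ix_0}$ and $\chi_i=\lambda'_{y_iy_0}$ for $i=1,2,3$. Then $F_{x_0}=(1,0)$, $F_{y_0}=(0,1)$, and
$$F_{x_i}=(\alpha_i,0),\quad F_{y_i}=(0,\chi_i),\quad F_h=(\lambda'_{hx_0},\lambda'_{hy_0}),\quad F_w=\lambda'_{wh}F_h\ \text{ for }h\to w.$$
Given any vectors $\tau_s\in\mathbb R^{C_s}$ with $\tau_{s,s}=1$, say that $\lambda'$ *solves* $\tau$ if
$$\tau_{s,r}+\lambda'_{sr}=0\quad(s=x_0,y_0),\qquad\sum_v\tau_{s,v}F_v=0\quad\text{for the other eleven tests}.\tag{6}$$
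In particular, $\lambda$ solves $\tau(a,\lambda)$.

**Lemma 7.** *For $\tau$ near its nominal value, every solution satisfies $E_{1,\tau}(\alpha)=E_{2,\tau}(\alpha)=0$, for two quadratic polynomials with coefficients smooth in $\tau$. There are rational functions $g_1,g_2$ over $\mathbb Q$, equal to 1 at the nominal point, which depend only on $a$ and the core coefficients other than $\lambda_{h_1y_0},\lambda_{h_2y_0}$. For $(a,\lambda)$ near the nominal point, they have the following properties.*

*(i) If $\lambda_{h_1y_0}\ne g_1$, then for $\tau=\tau(a,\lambda)$ the gradients of $E_{1,\tau},E_{2,\tau}$ are independent at the solution $\lambda$.*

*(ii) Suppose $\lambda_{h_jy_0}=g_j$ for $j=1,2$. For $\tau$ near $\tau(a,\lambda)$, a fixed linear combination $E_\tau$ of $E_{1,\tau},E_{2,\tau}$ has negative definite Hessian, and all real solutions satisfy $\lambda'=\Xi(\tau,\alpha)$ for one smooth map $\Xi$. They tend uniformly to $\lambda$ as $\tau\to\tau(a,\lambda)$. In particular, $\lambda$ is the only real solution of $\tau(a,\lambda)$.*

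*Proof.* Solve the eleven vector equations for $F_s$ in the order of the table. Each $F_s$ becomes an affine function of $(\alpha,\chi)$. At the nominal $\tau$,
$$F_{h_0}=(1,1),\qquad F_{h_1}=(1,\chi_1),\qquad F_{h_2}=(\alpha_3,\chi_2),\qquad F_{w_i}=(\alpha_i,\chi_i)\quad(i\le3),$$
$$F_{w_4}=(\alpha_1,\,2\chi_1+\chi_3-2),\qquad F_{w_5}=(\alpha_2,\,2\chi_2-2\chi_3+1).$$
For every $\tau$, the vector $F_{h_0}$ is constant, and for $i\le3$ the vector $F_{w_i}$ involves only $\alpha_i,\chi_i$. So $\det(F_{h_0},F_{w_i})=0$ makes $\chi_i$ an affine function of $\alpha_i$, nominally $\chi_i=\alpha_i$. Substitute this and set
$$E_{1,\tau}=\det(F_{h_1},F_{w_4}),\qquad E_{2,\tau}=\det(F_{h_2},F_{w_5}).$$
Both vanish at solutions. The first involves only $\alpha_1,\alpha_3$, and the second only $\alpha_2,\alpha_3$. Put $\xi_i=\alpha_i-\lambda_{x_ix_0}$. At the nominal point,
$$E_1=\xi_3-\xi_1^2,\qquad E_2=-\xi_3-(\xi_2-\xi_3)^2-\xi_3^2.\tag{7}$$

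Now let $\tau=\tau(a,\lambda)$. Put $\eta_i=\chi_i-\lambda_{y_iy_0}$, and $G_v=F_v-\sum_u\lambda_{vu}F_u$ for core vertices $v\ne x_0,y_0$. The vector equations read $\sum_ja_{s,j}G_j=0$, with $G_{x_i}=(\xi_i,0)$ and $G_{y_i}=(0,\eta_i)$. Hence $G_w=(l_w(\xi),l'_w(\eta))$ for linear forms depending only on $a$. The substitution above is $\eta_i=c_i\xi_i$, where $c_i$ depends only on $a$ and the coefficients into $h_0$.

With $w=w_{j+3}$ we have $E_j=\det(F_{h_j},G_w)$. It has no constant term, and its linear part is
$$\lambda_{h_jx_0}\,l'_w(\eta)-\lambda_{h_jy_0}\,l_w(\xi).$$
The coefficient of $\xi_j$ is affine in $\lambda_{h_jy_0}$, with slope near $-1$. Define $g_j$ to be its root.

In case (i), the linear part of $E_1$ involves $\xi_1$. That of $E_2$ does not, and it is nonzero by (7). So they are independent.

In case (ii), both linear parts are multiples of $\xi_3$, with coefficients near $1$ and $-1$. By (7), $E_1+c'E_2$ is then a negative definite quadratic form in $\xi$ for some $c'$ near 1. Keep $c'$ fixed and vary $\tau$. All real zeros of the perturbed quadratic tend to $\xi=0$. Finally, $(\tau,\alpha)$ determines $\chi$, every $F_v$, and the coefficients into $x_0,y_0$. Since each $F_h$ is near $(1,1)$, it determines all of $\lambda'$ smoothly. ∎

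### C.2 The base point

In $\mathcal G^*$, let $a_s$ be the left null vector of the $|J_s|\times(|J_s|-1)$ matrix $\Omega[J_s,P_s]$, normalized by $a_{s,s}=1$. Then $\tau_s^\top X=\sum_ja_{s,j}U_j$ is uncorrelated with $X_{R_s}$. So $\mathcal G^*$ imposes every minor $\det\Sigma[C_s,R_s]=0$.

Choose $\theta^\circ\in\Theta_{\mathcal G^*}$ as follows. In each module, $(a,\lambda)$ is near the nominal point and $\lambda_{h_jy_0}=g_j$ for $j=1,2$. All the other $k_{\mathcal G^*}-2m$ coordinates are algebraically independent over $\mathbb Q$. This is possible because the blocks $\Omega[J_s,P_s]$ are disjoint and the diagonal of $\Omega$ can be taken large. Write $S^\circ=\phi_{\mathcal G^*}(\theta^\circ)$.

For a set $\mathcal I$ of modules, let $\Lambda^{\mathcal I}$ retain only the rows of $\Lambda$ belonging to their cores. These core vertices have no children outside their cores. Hence
$$I-\Lambda=\big(I-(\Lambda-\Lambda^{\mathcal I})\big)(I-\Lambda^{\mathcal I}).\tag{8}$$

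**Lemma 8.** *(i) Each $S^\circ[C_s,R_s]$ has corank one. Its right null vector $\rho_s$ is nonzero at $q_s$. Moreover $S^\circ[v,R_s]\rho_s\ne0$ for each $v\notin C_s$ that is $o$, $r$, or a core vertex of the same module.*

*(ii) If $|\mathcal I|=m-e$, then $S^{\circ\mathcal I}=(I-\Lambda^{\circ\mathcal I})S^\circ(I-\Lambda^{\circ\mathcal I})^\top$ has transcendence degree at least $k_{\mathcal G^*}-22|\mathcal I|-2e$.*

*Proof.* (i) In the bases $(U_{J_s},X_{\bar J_s})$ and $(U_{P_s},U_{Q_s})$, the block is
$$\begin{pmatrix}\Omega[J_s,P_s]&0\\ *&\operatorname{Cov}(X_{\bar J_s},U_{Q_s})\end{pmatrix}.$$
Let $v\notin J_s$ range over $o$, $r$ and the core, and let $q\in Q_s$. The numbers $\operatorname{Cov}(X_v,U_q)$ are a unitriangular transform of the $\omega_{vq}$, with coefficients that do not involve these entries. They are therefore algebraically independent.

The upper left block has full column rank. The lower right block has a one-dimensional kernel, spanned by a vector with no zero entry. By algebraic independence, no further row $\operatorname{Cov}(X_v,U_{Q_s})$ annihilates this vector. Its entries are those of $\rho_s$ on $Q_s$, which proves (i).

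(ii) By (8), $S^{\circ\mathcal I}$ is the covariance at the parameter obtained from $\theta^\circ$ by setting the core coefficients of $\mathcal I$ to zero. This parameter has $k_{\mathcal G^*}-22|\mathcal I|-2e$ algebraically independent coordinates. We show that all its coordinates lie in the real closure $\mathbb F$ of $\mathbb Q(S^{\circ\mathcal I})$.

For a module outside $\mathcal I$, the blocks in (i) are unchanged, so the $\tau_s$ are defined over $\mathbb F$. By Lemma 7(ii), the core coefficients are the unique real solution of (6). They lie in $\mathbb F$ by Tarski's transfer principle. Next, $\lambda_{ro}=\sigma_{or}/\sigma_{oo}$. The coefficients into $q\in Q_s$ are the unique solution of the linear system
$$\operatorname{Cov}\Big(U_{J_s},\,X_q-\sum_{v\in P_s}\lambda_{qv}X_v\Big)=0,\tag{9}$$
whose matrix is $\Omega[J_s,P_s]$. Finally, $\Lambda$ and the covariance determine $\Omega$. ∎

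### C.3 Graphs that keep the independences

Let $\mathbb H$ be the set of ADMGs that entail $X_z\perp X_r\mid X_o$ and have the same trek-connected pairs as $\mathcal G^*$. Recall that $\sigma_{uv}$ vanishes identically exactly when no trek joins $u$ and $v$. Say that $\mathcal H$ *imposes* a module if the 13 minors of that module vanish on all of $\Theta_{\mathcal H}$.

**Lemma 9.** *Let $\mathcal H\in\mathbb H$.*

*(i) Every directed edge of $\mathcal H$ joins two tags, joins two probes of one module, or goes from a shared or core vertex to one of its $\mathcal G^*$-descendants. The edge $o\to r$ is present, and its coefficient always equals $\sigma_{or}/\sigma_{oo}$.*

*(ii) Suppose that $\mathcal H$ imposes a module and $\Sigma=\phi_{\mathcal H}(\Lambda',\Omega')$ is sufficiently near $S^\circ$. Then the edges of $\mathcal H$ into that core are exactly the 22 core edges. Their coefficients solve $\tau(\Sigma)$, where $\tau_s(\Sigma)$ is the normalized left null vector of $\Sigma[C_s,R_s]$.*

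By Cramer's rule, $\tau(\Sigma)$ extends to a smooth function on a neighborhood of $S^\circ$.

*Proof.* (i) If $u\to v$, every vertex trek-connected to $u$ is trek-connected to $v$. In $\mathcal G^*$, the inner vertices trek-connected to a tag are exactly its inner neighbors.

The tag $t_\varnothing$ is trek-connected to all tags and to no inner vertex. This excludes edges from tags to inner vertices. Both $z$ and $o$ are trek-connected to every inner vertex, but no tag is trek-connected to both. This excludes edges from inner vertices to tags. For an edge between inner vertices, the tag of its tail, or of its tail's module if the tail is a probe, gives the stated restriction.

So $z$ and $o$ have no parents, $z\leftrightarrow o$ is present, and only $o$ can be a parent of $r$. The conditional independence says that
$$\sigma_{zr}\sigma_{oo}-\sigma_{zo}\sigma_{or}=\omega'_{zr}\omega'_{oo}-\omega'_{zo}\omega'_{or}$$
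vanishes identically. Hence $z\leftrightarrow r$ and $o\leftrightarrow r$ are absent. The trek between $o$ and $r$ must be $o\to r$, and $\sigma_{or}=\lambda'_{ro}\sigma_{oo}$.

(ii) By Lemma 8(i) and continuity, $\Sigma[C_s,R_s]$ has corank one, and its right null vector $\rho_s$ keeps the nonvanishing properties stated there. Put $A'=(I-\Lambda')^{-1}$ and $a'_s=A'^\top\tau_s(\Sigma)$.

Let $v\to j$ be an edge of $\mathcal H$ into $r$ or into the core. By (i), $j$ is not an ancestor of a probe. The derivative of $\det\Sigma[C_s,R_s]$ in $\lambda'_{jv}$ is therefore a nonzero multiple of $a'_{s,j}\cdot\Sigma[v,R_s]\rho_s$. This derivative vanishes, so
$$a'_{s,j}\ne0\quad\Longrightarrow\quad\mathrm{pa}_{\mathcal H}(j)\subseteq C_s.\tag{10}$$

Assign a test $s$ to each core vertex $j$:

- $s=j$ for $j=x_0,y_0,h_0,h_1,h_2$;
- $s=w_i$ for $j=x_i,y_i$ with $i=1,2,3$;
- $s=w_6,w_7,w_8$ for the children of $h_0,h_1,h_2$, respectively.

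In each case $C_s$ contains no proper descendant of $j$, so $a'_{s,j}=\tau_{s,j}\ne0$. The only proper $\mathcal G^*$-ancestors of $j$ in $C_s$ are its parents. By (i) and (10), $\mathrm{pa}_{\mathcal H}(j)\subseteq\mathrm{pa}_{\mathcal G^*}(j)$.

Since $o\to r$ is present and $o\notin C_s$, (10) gives $a'_{s,r}=0$. For $s=x_0,y_0$, these are the two scalar equations in (6). They force the edges $r\to x_0$ and $r\to y_0$. For the other tests $r\notin C_s$, so (10) gives $a'_{s,x_0}=a'_{s,y_0}=0$. These are the vector equations in (6). By Lemma 7(ii), all 22 coefficients are near 1, so all 22 edges are present. ∎

**Lemma 10.** *We have $d=k_{\mathcal G^*}-m=k_{\mathcal H_0}-1$. The graph $\mathcal H_0$ realizes $\phi_{\mathcal G^*}(\theta^*)$ for all $\theta^*$ near $\theta^\circ$.*

*Proof.* Let $k_0$ count the parameters of the graph with no directed edges, all inner bidirected edges and the tag edges. Each module has $\sum|Q_s|=34$. Hence
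$$k_{\mathcal G^*}=k_0-1+22m-34m,\qquad k_{\mathcal H_0}=k_0-13m=k_{\mathcal G^*}-m+1.$$

To realize $S$ in $\mathcal H_0$, choose the coefficients into $q_s$ so that its error is $\rho_s^\top X_{R_s}/\rho_{s,q_s}$. This error is uncorrelated with $X_{C_s}$. The required zeros at the tags hold because each tag is adjacent to all or none of a module's probes. Thus $V_{\mathcal G^*}\subseteq V_{\mathcal H_0}$. The inclusion is strict, since $\mathcal H_0$ does not entail $X_z\perp X_r\mid X_o$. So $d\le k_{\mathcal G^*}-m$.

Conversely, take $\theta^*$ near $\theta^\circ$ with $\lambda_{h_1y_0}\ne g_1$ in every module. A vector in $\ker D\phi_{\mathcal G^*}(\theta^*)$ fixes $\tau$ and $\lambda_{ro}$ to first order. By Lemma 7(i), its $\alpha$-component lies on a line in each module. These components determine the whole vector, through $\Xi$, (9) and $\Omega=(I-\Lambda)\Sigma(I-\Lambda)^\top$. The kernel therefore has dimension at most $m$, and $d\ge k_{\mathcal G^*}-m$. ∎

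## D PROOFS OF THEOREM 3 AND COROLLARY 4

*Proof of Theorem 3.* Let $O$ be a sufficiently small ball about $\theta^\circ$. There are finitely many graphs and sets of modules, so one ball serves for all of them. Discarding a null set, assume that the coordinates of $\theta^*$ are algebraically independent. Then $S$ has transcendence degree $d$, and $\sigma_{uv}\ne0$ for all trek-connected pairs of $\mathcal G^*$.

Part (i) follows from Lemma 10 and Theorem 1. For (ii) we may assume that $\mathcal H$ realizes $S$, since otherwise $\nu_{\mathcal H}=\infty$. Then $\mathcal H\in\mathbb H$. Let $\mathcal I$ be the set of modules that it imposes, and put $e=m-|\mathcal I|$. We prove two lower bounds and average them.

*Step 1: $2\nu_{\mathcal H}\ge d+e$.* For each module outside $\mathcal I$, choose a minor that does not vanish identically on $\Theta_{\mathcal H}$. By Lemma 9(i), it depends only on $\lambda_{ro}$ and on parameters private to the module. These are the coefficients into the module and the error covariances between its probes and $o$, $r$ or its core. The sets $C_s$ and $R_s$ have disjoint ancestors in $\mathcal H$. Each parameter therefore enters $\Sigma[C_s,R_s]$ through an affine rank-one update, and the minor is affine in each parameter separately.

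For $0<\gamma<1$ and $T\ge1$,
$$\int_{-T}^T|u+vx|^{-\gamma}\,dx\le C_\gamma T\max(|u|,|v|)^{-\gamma}.$$
To check this, treat the cases $|u|\ge2T|v|$ and $|u|<2T|v|$ separately. By induction, a polynomial $g$ in $j$ variables that is affine in each of them satisfies
$$\int_{[-T,T]^j}|g|^{-\gamma}\le(C_\gamma T)^j\|g\|^{-\gamma},$$
where $\|g\|$ is its largest absolute coefficient.

Let $O'\subset O$ be a compact set on which $D\phi_{\mathcal G^*}$ has rank $d$. Require it to avoid the finitely many values of $\lambda_{ro}$ at which a chosen minor becomes the zero polynomial. On the set in (5), each chosen minor is $O(\varepsilon)$, and $\lambda_{ro}=\sigma_{or}/\sigma_{oo}$ stays away from those values. Fix $\lambda_{ro}$ and apply Markov's inequality in the private parameters of each of the $e$ modules. This gives (5) with exponent $e\gamma$.

Countably many such sets $O'$ cover almost all of $O$. Lemma 6, with $\gamma\uparrow1$ along a sequence, proves the claim for almost every $\theta^*$.

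*Step 2: $2\nu_{\mathcal H}\ge d+m/2-e$.* If $2e>m$, this follows from Step 1, so assume $2e\le m$. Let $f$ and $b$ be as in Appendix B.2, for $\mathcal H$. Let $P$ project $\Lambda$ onto the coordinates $\alpha$ of the modules in $\mathcal I$. We first show that at every zero $\Lambda'$ of $f$,
$$\operatorname{rank}Df\ge d-b,\qquad\operatorname{rank}\begin{pmatrix}Df\\P\end{pmatrix}\ge d-b+m-2e.\tag{11}$$
The first inequality follows from (F3) and (1).

For the second, let $\mathcal H^{\mathcal I}$ be $\mathcal H$ without the $22|\mathcal I|$ core edges of $\mathcal I$. By Lemma 9(i), identity (8) also holds in $\mathcal H$. So the remaining parameters realize $(I-\Lambda'^{\mathcal I})S(I-\Lambda'^{\mathcal I})^\top$ in $\mathcal H^{\mathcal I}$. By Lemmas 7(ii) and 9(ii), this matrix is close to $S^{\circ\mathcal I}$, uniformly over the zeros of $f$. By (F3) and Lemmas 8(ii) and 10, the kernel of $D\phi_{\mathcal H^{\mathcal I}}$ at these parameters has dimension at most
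$$(k_{\mathcal H}-22|\mathcal I|)-(k_{\mathcal G^*}-22|\mathcal I|-2e)=k_{\mathcal H}-(d+m-2e).$$

Near the given parameter of $\mathcal H$, the core coefficients of each module in $\mathcal I$ equal $\Xi(\tau(\Sigma),\alpha)$. A tangent vector that fixes $\Sigma$ and $P\Lambda$ therefore fixes all these coefficients, and so lies in the kernel just bounded. Since $\Lambda$ has $k_{\mathcal H}-b$ coordinates, (11) follows.

Now let $\psi$ be $\varepsilon$-feasible. On $\mathcal E$, each module in $\mathcal I$ satisfies $E_{\tau(\Sigma)}(\alpha)=0$, by Lemmas 7 and 9(ii). Since $\|\Sigma-S\|\lesssim\varepsilon$, we get $|E_{\tau(S)}(\alpha)|\lesssim\varepsilon$. The Hessian of $E_{\tau(S)}$ in $\alpha$ is definite. The Hessian bound in Lemma 5(iii) thus shows that the covariance of $\alpha$ has norm $\lesssim\varepsilon$. Together with the gradient bound for $f$, this yields
$$\|Df(\mu_\Lambda)\Gamma_\Lambda^{1/2}\|\lesssim\varepsilon,\qquad\|P\,\Gamma_\Lambda^{1/2}\|\lesssim\varepsilon^{1/2}.\tag{12}$$

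Let $j_1\le j_2$ be the positive parts of the two lower bounds in (11). For $j_i>0$, add $\|f\|^2$ to the sum of the squared $j_i\times j_i$ minors of the $i$th matrix in (11). The resulting polynomial in $\Lambda$ is positive everywhere. By (F2) and Lemma 5(i), its value at $\mu_\Lambda$ is $\gtrsim1$. But $\|f(\mu_\Lambda)\|\lesssim\varepsilon$, so some minor is $\gtrsim1$ in absolute value. As the entries are $\lesssim1$, the $j_i$th singular value of that matrix at $\mu_\Lambda$ is $\gtrsim1$.

By (12) and the Courant–Fischer theorem, $\Gamma_\Lambda^{1/2}$ has at least $j_1$ eigenvalues $\lesssim\varepsilon$ and at least $j_2$ eigenvalues $\lesssim\varepsilon^{1/2}$. All its eigenvalues are $\lesssim1$. Lemma 5(ii) gives
$$(\det\Gamma)^{1/2}\lesssim\varepsilon^{\,b+(j_1+j_2)/2}\le\varepsilon^{\,d+m/2-e},$$
and (2) proves the claim.

*Step 3.* Averaging the two bounds gives $2\nu_{\mathcal H}\ge d+m/4$, which is (ii). For $m\ge5$ this exceeds $d+1\ge2\nu_{\mathcal H_0}$. By Theorem 1 and a union bound, with probability tending to one $\mathcal H_0$ scores strictly lower than every graph Markov equivalent to $\mathcal G^*$. ∎

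*Proof of Corollary 4.* For a disjoint union of graphs and a block-diagonal $S$, the coordinates $\zeta$ split by component and $K$ is additive. Also, $\kappa$ is at least the sum of its values on the marginals, with equality for product laws. Both families are closed under marginals and products. Hence
$$\sum_i\kappa_{*,i}(u)\le\kappa_*(u)\le\sum_i\kappa_{*,i}(u/\ell),$$
so $\nu$ is additive.

A graph in the correct Markov class has no edges between copies, and each of its $\ell$ parts is Markov equivalent to $\mathcal G^*$. If its coefficient is infinite, it loses to the generating graph. Otherwise, suppose that the parameter of some copy lies in $O$, outside the null set of Theorem 3. Replacing that part by $\mathcal H_0$ strictly lowers $\nu$. This event has probability $1-(1-\Pi(O))^\ell$. Theorem 1 and dominated convergence give the bound. ∎
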